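# The Oracle Complexity of Online Learning Without Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner that knows neither a bound on the gradients nor a bound on the optimal parameter pays a penalty, which is unavoidable for linear losses. We show that for convex losses with minimizers, this information can be replaced by queries to old losses, and we determine how many queries are needed. Let $L$ be the Lipschitz constant and $D$ the largest norm reached so far by the optimal parameter, both unknown. In high dimension, any algorithm making at most $T/12$ queries to old losses has worst-case regret $\Omega(LDT)$. For each $\gamma\in[1/2,2/3]$, regret of order $LDT^\gamma$ takes $T^{3-3\gamma}$ such queries, up to logarithmic factors. With unrestricted access, an algorithm with no hyperparameters has regret $O(LD\sqrt T)$, with no penalty and no logarithm. Finally, we remove the choice of norm. In dimension $d$, the optimal regret relative to the best norm is $LD\,d\sqrt T$, up to a factor $\sqrt{\log T}$.

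## 1 Problem Definition and Prior Work

In round $t$ of online convex optimization, an algorithm plays $w_t\in\mathbb R^d$ and then meets a convex loss $\ell_t$. Its regret against a point $u$ is
$$R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$
Suppose the losses are $L$-Lipschitz. Given a radius $D\ge\|u\|$, adaptive gradient descent has regret $O(LD\sqrt T)$ (Streeter and McMahan, 2010). Given $L$ instead, regret $\tilde O(L\|u\|\sqrt T)$ is possible (McMahan and Orabona, 2014; Orabona and Pál, 2016). Cutkosky and Boahen (2016, 2017) proved that when neither is given, the second bound must carry a penalty exponential in the size of the jumps of the gradients.

Later work changed the form of the penalty. Up to logarithms, it is $L\sqrt T+L\|u\|^3$ in Cutkosky (2019a) and Mhammedi and Koolen (2020), and $L^2+\|u\|^2$ in Cutkosky and Mhammedi (2024). Zhao et al. (2026) and Grand-Clément et al. (2026) give recent developments. These penalties depend on the units in which the data are expressed, and in the wrong units they exceed $L\|u\|T$.

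This theory rests on the reduction to linear losses. However, a nonzero linear function has no optimal parameter, and the information a user would ordinarily supply is a radius containing that parameter. Call a minimizer $u_t$ of $\ell_1+\dots+\ell_t$ a *leader*, and set
$$D_T=\max_{t\le T}\|u_t\|,\qquad R_T=R_T(u_T).$$
Thus $D_T$ is the smallest radius that would have been correct prior information at every stopping time up to $T$. We ask whether an algorithm that is told nothing can match the $O(LD_T\sqrt T)$ regret of one that is told $D_T$.

It can, but only by querying old losses. We call such a query a *revisit*. Our main result (Theorems 2 and 6) is the following frontier in high dimension. Here $\epsilon>0$ is an arbitrary resolution, which affects the number of queries only logarithmically.

| Revisits in $T$ rounds | Optimal value of $R_T\,/\,(L(D_T+\epsilon))$ |
|---|---|
| at most $T/12$ | $\Theta(T)$ |
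| $\tilde\Theta(T^{3-3\gamma})$, for $\gamma\in[1/2,2/3]$ | $\Theta(T^\gamma)$ |
| unlimited | $\Theta(\sqrt T)$ |

So polylogarithmically many passes over the data reduce the regret from $T$ to $T^{2/3}$, and the tuned rate takes about $\sqrt T$ passes. The algorithms cited above make no revisits and fall under the first row.

With unlimited access we can take $\epsilon=0$. We can also obtain $R_T(u)\le\tilde O(L\|u\|\sqrt T)+O(LD_T)$ for every $u$ (Theorem 4), and the last term is necessary (Proposition 1). Cutkosky and Boahen (2017) asked which conditions, other than a jump in the gradients, an adversary needs in order to force exponential regret. This bound supplies one: some leader must have been exponentially large. They also asked about other norms and time-changing norms. Section 6 gives nearly matching bounds for algorithms that are given no norm at all.

The closest earlier idea is due to Lawrence et al. (2026), who estimate the distance to the optimum by regularized empirical risk minimization. Their method is for i.i.d. losses with known $L$. Carmon and Hinder (2024) prove stochastic lower bounds when both parameters are unknown. Hazan and Koren (2016) use leaders as feedback to save computation with finitely many experts. We credit other techniques where we use them.

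## 2 Notation and Setup

Norms are Euclidean until Section 6. A colon in a subscript denotes a sum, and $F_t=\ell_{1:t}$, with $F_0=0$. We assume that leaders exist and take $u_t$ to be the one of least norm. Section 5.1 relaxes this assumption. We write $g_t\in\partial\ell_t(w_t)$ for the observed subgradient, and
$$G_T=\max_{t\le T}\|g_t\|,\qquad V_T=\sum_{t\le T}\|g_t\|^2 .$$
The letters $c$ and $C$ denote positive universal constants.

The losses are fixed in advance. After playing $w_t$, the algorithm may make *oracle calls*. A call names an index $s\le t$ and a point $x$, and returns $\ell_s(x)$ and a subgradient there. It is a revisit if $s<t$. Our algorithms accept any subgradient. Our lower bounds use the subgradient of least norm.

A *base learner* is an online linear optimization algorithm on the unit ball that plays $0$ until it sees a nonzero gradient. It has *guarantee* $(\alpha,\beta)$ if a copy started in any round $s\le T$ satisfies
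$$\sum_{t=s}^T g_t\cdot(x_t-v)\le\alpha+\beta\|v\|\qquad\text{whenever }\|v\|\le1 .$$
We use two published examples. Neither needs a gradient bound or a horizon.

- **(B1)** Projected gradient descent with step size $\sqrt{2/\sum_{i=s}^t\|g_i\|^2}$ has $\alpha=3\sqrt{V_T}$ and $\beta=0$ (Streeter and McMahan, 2010).
- **(B2)** The FreeRange algorithm of Mhammedi and Koolen (2020), restricted to the unit ball by their Lemma 2, has $\alpha=CG_T$ and $\beta=C\big(\sqrt{V_T\log(2T)}+G_T\log(2T)\big)$.

The frontier uses only (B1). The longer proofs are deferred to the appendices.

## 3 A Frontier of Oracle Lower Bounds

We first show that the past leaders must enter any bound of the desired form. We then bound the number of revisits.

### 3.1 The role of past leaders

The adversary draws the algorithm away from the origin and then presents one steep loss, as in Cutkosky and Boahen (2016).

**Proposition 1.** *Let $d=1$, $T\ge1$ and $\epsilon>0$. For every randomized algorithm, even with unlimited oracle calls, there is a sequence of $L$-Lipschitz convex losses, for some $L\ge1$, with*
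$$\mathbb E R_T\ge \tfrac18L\big(T\|u_T\|+D_T+\epsilon\big).$$

*Proof.* Present $|w-\epsilon|$ in every round. If $\mathbb ER_T\ge T\epsilon/2$, we are done with $L=1$. Otherwise $\mathbb E|w_t|\ge\epsilon/2$ for some $t$. Replace $\ell_t$ by $4T|w|$ and all later losses by zero. Then $L=4T$, $u_T=0$, $D_T\le\epsilon$, and $\mathbb ER_T\ge2T\epsilon-T\epsilon=L\epsilon/4$. ∎

Since $\epsilon$ may depend on $T$ arbitrarily, no term of the form $L\cdot f(T)$ can replace $LD_T$ in a bound that is otherwise $o(T)L\|u_T\|$.

### 3.2 Trade-offs in the number of revisits

Suppose the recent losses reward a long move in a direction $v$. If the leader has moved that way, the algorithm must follow. If old losses hold the leader at the origin, the algorithm must stay, since one steep loss could then cost more than its whole allowance. The adversary hides the difference between these cases in a part of the old losses that cannot be found until $v$ is revealed. It poses $m$ such questions, each lasting about $T/m$ rounds and each taking about $m^2$ revisits to answer.

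**Theorem 2.** *Let $T\ge100$, $\epsilon>0$ and $d\ge CT^3\log(P+T)$. Consider any randomized algorithm that makes at most $P$ oracle calls, of which at most $Q$ are revisits. There is a fixed sequence of $L$-Lipschitz convex losses, with $1\le L\le10T^2$ and $D_T\le100T\epsilon$, on which*
$$\mathbb ER_T\ \ge\ c\,L(D_T+\epsilon)\cdot\begin{cases}T,&Q\le T/12,\\[2pt] \sqrt T+T/Q^{1/3},&Q>T/12.\end{cases}$$

The algorithm may know $T$ and $\epsilon$. The total number of calls enters only through a logarithm in the dimension, so extra calls to the current loss cannot substitute for revisits.

## 4 Regret Analysis with a Growing Radius

Our algorithms play inside a growing ball, like the artificial constraints of Cutkosky (2019a). Here the ball grows only when a leader is known to lie far away. We add together the predictions of several learners, as in Cutkosky (2019b), so that no learner is ever restarted.

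Let $r_{-1}=0$ and $r_j=2^jr_0$ for $j\ge0$. *Level* $j$ is *opened* at the end of round $\tau_j$, where $0\le\tau_0\le\tau_1\le\dots\le\infty$. Opening it starts a new copy of the base learner, which receives the subsequent gradients $g_t$ and outputs $x_t^j$. We play
$$w_t=\sum_{j:\ \tau_j<t}2r_jx_t^j. \tag{1}$$

The cost of leaving a level closed is measured by
$$\phi_t(r)=\min_{\|w\|\le r}F_t(w),\qquad \Delta_j(t)=\phi_t(r_{j-1})-\phi_t(r_j)\ge0 .$$
Note that $\Delta_j(t)>0$ implies $\|u_t\|>r_{j-1}$. Since $\phi_t$ is convex, $\Delta_j(t)/r_j$ is nonincreasing in $j\ge1$.

**Lemma 3.** *Fix $u$, and let $k\ge0$ be least with $r_k\ge\|u\|$. Put $s_j=\min(T,\max(\tau_j-1,0))$. Let $\bar r$ be the largest $r_j$ with $\tau_j<T$, or $0$ if there is none. If the base learner has guarantee $(\alpha,\beta)$, then*
$$R_T(u)\le4\bar r\alpha+5\|u\|(\beta+G_T)+\sum_{j=0}^k\Delta_j(s_j).$$

*Proof.* For $0\le j\le k$, let $z_{j-1}$ minimize $F_{s_j}$ over the ball of radius $r_{j-1}$, and let $z_k=u$. Set $y_j=z_j-z_{j-1}$ for $0\le j\le k$, and $y_j=0$ for $j>k$. Then $\|y_j\|\le2r_j$ and
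$$\sum_j\|y_j\|\le\|u\|+4r_{k-1}\le5\|u\|.$$

Consider the moving comparator $v_t=\sum_{j:\,s_j<t}y_j$. It starts at $z_{-1}=0$ and switches from $z_{j-1}$ to $z_j$ after round $s_j$. Hence
$$\sum_{t=1}^T\ell_t(v_t)=F_T(u)+\sum_{j=0}^k\big(F_{s_j}(z_{j-1})-F_{s_j}(z_j)\big)\le F_T(u)+\sum_{j=0}^k\Delta_j(s_j).$$
By convexity,
$$\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(v_t)\big)\le\sum_j\Big(\sum_{\tau_j<t\le T}2r_j\,g_t\cdot x_t^j-\sum_{s_j<t\le T}g_t\cdot y_j\Big).$$
The two inner ranges differ by at most one round. The guarantee at $y_j/(2r_j)$ therefore bounds the $j$th term by $2r_j\alpha\mathbf 1[\tau_j<T]+(\beta+G_T)\|y_j\|$. Summing over $j$ completes the proof. ∎

## 5 Optimal Algorithms

By Lemma 3, we should open level $j$ after $\Delta_j$ becomes positive and before it becomes large.

### 5.1 Unrestricted access

Open level $j$ in the first round with $\|u_t\|>r_{j-1}$, and let $r_0$ be the norm of the first nonzero leader. This rule has no parameters.

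**Theorem 4.** *With this rule and base learner (B1), for every $T$,*
$$R_T\le29\,D_T\sqrt{V_T}.$$
*With base learner (B2), for every $T$ and $u$,*
$$R_T(u)\le C\|u\|\Big(\sqrt{V_T\log(2T)}+G_T\log(2T)\Big)+C\,G_TD_T .$$

*Proof.* If $D_T=0$, the algorithm plays $u_T=0$ throughout. Otherwise $\bar r\le2D_T$ and every $\Delta_j(s_j)$ is zero. Lemma 3 then gives $R_T(u)\le8D_T\alpha+5\|u\|(\beta+G_T)$. Substitute the two guarantees. ∎

In the second bound, earlier leaders may be $\sqrt T$ times larger than the final one before they affect the rate $\tilde O(G_T\|u_T\|\sqrt T)$.

The proof is deterministic, so it also applies to the adaptively defined losses $\ell_t(w)+(\sqrt{V_t}-\sqrt{V_{t-1}})\|w\|$. This modification at most doubles the gradient norms and costs an additional $\|u\|\sqrt{V_T}$ against $u$. The leaders become minimizers of $F_t(w)+\sqrt{V_t}\|w\|$. These have norm at most that of the original leaders, and they exist whenever the losses are bounded below.

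### 5.2 Limited revisits

We can estimate $\Delta_j(t)$ by sampling old losses, but the error depends on the unknown $L$. We therefore pair a cheap estimate with an expensive test that never opens a level wrongly. The test uses an accuracy certificate in the sense of Nemirovski, Onn and Rothblum (2010). Certified lower bounds on the distance to an optimum also appear in Carmon and Hinder (2022) and Defazio and Mishchenko (2023).

Subtracting constants, we assume $\ell_s(0)=0$. This at most doubles the number of calls. Given indices $s_1,\dots,s_n\le t$, a *run at radius $r$* applies (B1), scaled by $r$, to $\ell_{s_1},\dots,\ell_{s_n}$. Denote its points by $x_i$ and its subgradients by $h_i$.

**Estimate$(r,n)$.** Make a run at radius $r$ on $n$ independent uniform indices. Return $\hat\phi(r)=\frac tn\sum_i\ell_{s_i}(x_i)$.

**Certify$(j)$.** Make a run at radius $r_j$ on $t$ independent uniform indices, and let $\overline\phi$ be the value of $F_t$ at the average of its points. Then make a run at radius $r_{j-1}$ on a uniformly random permutation of $1,\dots,t$, and from this run compute
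$$\underline\phi=\sum_{i=1}^t\big(\ell_{s_i}(x_i)-h_i\cdot x_i\big)-r_{j-1}\|h_{1:t}\|.$$
The test *succeeds* if $\overline\phi<\underline\phi$.

These procedures use $O(n)$ and $O(t)$ calls respectively.

**Lemma 5.** *Suppose the losses are $L$-Lipschitz, $j\ge1$ and $\lambda\ge1$.*

1. *With probability at least $1-2e^{-\lambda}$, we have $|\hat\phi(r)-\phi_t(r)|\le5rLt\sqrt{\lambda/n}$.*
2. *If Certify$(j)$ succeeds, then $\Delta_j(t)>0$.*
3. *If $\Delta_j(t)\ge13r_jL\sqrt t$, then Certify$(j)$ succeeds with probability at least $1/2$.*

The algorithm keeps a threshold $\theta$ that determines when an estimate is worth testing. Each false alarm doubles the threshold.

> **Algorithm 1: Audit**
>
> **Input:** $\gamma\in[1/2,2/3]$, $\epsilon>0$, $\delta\in(0,1)$, and a base learner.
>
> **Initialize:** Set $r_0=\epsilon$ and $\tau_0=0$. The *checkpoints* are $t_1=1$ and $t_{a+1}=t_a+\lceil t_a^\gamma\rceil$. At the first nonzero $g_t$, set $\theta=L_0:=\|g_t\|$.
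>
> **In round $t$:** Play (1). If $t$ is a checkpoint and $\theta$ has been set, repeat the following *audit* until it ends the round.
>
> 1. Let $j$ be the first closed level. If this is the $i$th audit overall, put $\lambda=\lceil\log_2(10i^2/\delta)\rceil$.
> 2. Compute $\hat\Delta=\hat\phi(r_{j-1})-\hat\phi(r_j)$ with $n=\lceil\lambda t^{2-2\gamma}\rceil$.
> 3. If $\hat\Delta\le\theta r_jt^\gamma$, end the round.
> 4. Otherwise run Certify$(j)$ independently $\lambda$ times. If some test succeeds, open level $j$. If none does, double $\theta$.

**Theorem 6.** *Suppose the losses are $L$-Lipschitz, and put $\Gamma=\log(2+D_T/\epsilon)+\log(4LT/L_0)$. In its first $T$ rounds, Audit always makes at most*
$$C\big(T^{3-3\gamma}+T\Gamma\big)\log\frac{T+\Gamma}{\delta}$$
*oracle calls. With probability at least $1-\delta$, for every $u$,*
$$R_T(u)\le8(D_T+\epsilon)\alpha+5\|u\|\beta+211\,L\|u\|T^\gamma .$$
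*In particular, base learner (B1) gives $R_T\le235\,L(D_T+\epsilon)T^\gamma$.*

If every $g_t$ is zero, there are no audits and $R_T=0$.

The algorithm always has $\|w_t\|\le8(D_T+\epsilon)$, and hence $R_T\le9L(D_T+\epsilon)T$. Taking $\delta=1/T$ therefore gives the same rate in expectation. When $D_T/\epsilon$ and $L/L_0$ are polynomial in $T$, as they are for the sequences of Theorem 2, the number of calls is then $O(T^{3-3\gamma}\log T+T\log^2T)$. This matches the lower bound up to logarithmic factors for every $\gamma\in[1/2,2/3]$.

## 6 NormFree

A norm is also prior information, since it fixes the relative scale of different directions. Kotłowski (2017) showed that full linear invariance rules out useful worst-case bounds against arbitrary comparators. Leaders again change the answer.

In this section the algorithm receives $g_t$ and some leader $u_t$ after each round. Define
$$M_T=\max_{s,t\le T}|g_s\cdot u_t| .$$
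This quantity involves no norm. For *every* norm in which the losses are $L$-Lipschitz and the leaders have norm at most $D$, we have $M_T\le LD$.

The algorithm plays in an ellipsoid built from past leaders. Write $\|g\|_\Sigma=\sqrt{g^\top\Sigma g}$. The update of $\Sigma$ resembles the rank-one step in Khachiyan's (1996) rounding algorithm.

> **Algorithm 2: NormFree**
>
> To *restart* means to set $S=0$ and begin a fresh copy of (B1), whose outputs are $x_t$.
>
> **Initialize:** Set $\theta=0$, $\Sigma=0$ and $\mu=1-\frac1{4d}$, and restart.
>
> **In round $t$:**
>
> 1. Play $w_t=\Sigma^{1/2}x_t$. Send $\Sigma^{1/2}g_t$ to (B1), and add $g_t$ to $S$.
> 2. If $M_t>\theta$, set $\theta=2M_t$ and $\Sigma=0$, and restart.
> 3. Otherwise, if $-S\cdot u_t>\|S\|_\Sigma+\theta$, replace $\Sigma$ by $\mu\Sigma+u_tu_t^\top$, and restart.

**Theorem 7.** *For every sequence of convex losses with leaders, and every $T$, NormFree satisfies*
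$$R_T\le C\,M_T\,d\sqrt{T\log(2T)}.$$

*Proof.* The matrix $\Sigma$ is a nonnegative combination of matrices $u_su_s^\top$, with total weight at most $4d$. So for every gradient $g$ seen and every $\Sigma$ formed by round $t$,
$$\|g\|_\Sigma\le2\sqrt d\,M_t. \tag{2}$$

*Counting updates.* Fix a positive value of $\theta$, and suppose step 3 causes $N\ge1$ restarts while this value is in force. At the $i$th one, let $S_i$ be the gradient sum, $y_i$ the leader and $\Sigma_i$ the updated matrix, with $\Sigma_0=0$.

Let $A$ be the $N\times d$ matrix with rows $S_i^\top/\theta$. Put $a_i=Ay_i$ and $Z_i=A\Sigma_iA^\top$. Then $Z_i=\mu Z_{i-1}+a_ia_i^\top$ has rank at most $d$. By Cauchy–Schwarz against the $i$th coordinate vector, and the condition in step 3,
$$a_i^\top(I+\mu Z_{i-1})^{-1}a_i\ge\frac{(S_i\cdot y_i)^2}{\theta^2+\mu\|S_i\|_{\Sigma_{i-1}}^2}\ge1 .$$
The matrix determinant lemma and the rank bound now give
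$$\det(I+Z_i)\ge2\det(I+\mu Z_{i-1})\ge2\mu^d\det(I+Z_{i-1})\ge\tfrac32\det(I+Z_{i-1}).$$
The $S_i$ are sums over disjoint sets of rounds, so (2) gives $\operatorname{tr}Z_N\le4dT^2$. Therefore $(3/2)^N\le(1+4T^2)^d$, and $N\le\bar N:=3d\log(1+4T^2)$.

*Bounding the regret.* Divide time into blocks. Each restart round is a block, and so is each maximal interval of other rounds. For a block $J$ ending in round $t$, let $u_J=u_t$, and let $\theta_J\ge M_t$ be the threshold at the end of that round. The be-the-leader inequality (Kalai and Vempala, 2005), applied to the block losses, states that $\sum_J\sum_{s\in J}\ell_s(u_J)\le F_T(u_T)$. Hence
$$R_T\le\sum_J\sum_{s\in J}g_s\cdot(w_s-u_J).$$

By (2), a restart round contributes at most $(2\sqrt d+1)\theta_J$. In any other block, (B1) and the failure of the condition in step 3 bound the contribution by
$$3\Big(\sum_{s\in J}\|g_s\|_\Sigma^2\Big)^{1/2}-\|S\|_\Sigma-S\cdot u_J\le6\theta_J\sqrt{d|J|}+\theta_J .$$
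Thus every block contributes at most $7\theta_J\sqrt{d|J|}$.

At most $2\bar N+2$ blocks share a positive threshold. The distinct thresholds at least double, and so sum to at most $4M_T$. Cauchy–Schwarz gives $R_T\le28M_T\sqrt{d(2\bar N+2)T}$. ∎

No condition number appears in this bound, even inside a logarithm. The dependence on $d$ is optimal.

**Theorem 8.** *Let $d\ge2$ and $T\ge d^2$. Consider any randomized algorithm that is shown the entire loss and a leader after each round. There are a norm, a fixed sequence of convex losses that are $3$-Lipschitz in that norm, and leaders of norm at most $1$, for which $\mathbb ER_T\ge c\,d\sqrt T$.*

If the norm is known, John's theorem gives a Euclidean norm within a factor $\sqrt d$ of it, and Theorem 4 gives regret $O(LD\sqrt{dT})$. Not knowing the norm therefore costs at least a further factor of order $\sqrt d$ in the worst case.

## 7 Conclusions

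Access to old losses can replace prior information, and the regret it buys lies on a frontier running from $T$ through $T^{2/3}$ to $\sqrt T$. The reduction to linear losses preserves the minimax rate when a radius is known. Without prior information, it can turn $\sqrt T$ regret into linear regret.

Our guarantees depend on $D_T$, and Proposition 1 shows that some such dependence is needed. When the leaders are very large or do not exist, as for linear losses, the earlier penalty bounds can be better.

Three questions remain. We do not know the frontier in fixed dimension, or the frontier for deterministic algorithms. We also do not know whether the factor $\sqrt{\log T}$ between Theorems 7 and 8 is necessary.

## Appendix A: Lower Bound Proof

Put $B=T\epsilon$. Call a convex loss *admissible* if $\ell(0)=0$ and $\ell(w)\ge-\min(\|w\|,B)$ for all $w$. The next lemma reduces Theorem 2 to finding two sequences that the algorithm cannot tell apart in time.

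**Lemma 9.** *Let $b\ge1$. Suppose there is a random pair of sequences of admissible losses, a decoy $(\ell_t)$ and a target $(\ell'_t)$, with the following properties.*

1. *The decoy losses are $T$-Lipschitz, and $\ell_{1:t}\ge0$ for all $t$.*
2. *The target losses are $2$-Lipschitz, their leaders have norm at most $100B$, and $\min\ell'_{1:T}\le-0.9bB$.*
3. *If $w_t$ and $w'_t$ are the algorithm's plays on the two sequences, using the same random bits, then*
$$\mathbb E\,\#\{t:\ w_t\ne w'_t\text{ and }\inf\ell'_t<0\}\le0.3b .$$

*Then some fixed sequence with $1\le L\le10T^2$ and $D_T\le100B$ has $\mathbb ER_T\ge L(D_T+\epsilon)b/1000$.*

*Proof.* Let $Y_t=\min(\|w_t\|,B)$. Suppose first that $\sum_t\mathbb EY_t\le0.3bB$. By admissibility and property 3, the algorithm's expected loss on the target is at least $-0.6bB$. Its expected regret is then at least $0.3bB$, while $L(D_T+\epsilon)\le202B$.

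Otherwise $\mathbb EY_t\ge0.3b\epsilon$ for some $t$. In the decoy, replace $\ell_t$ by $10T^2\|w\|$ and all later losses by zero. This does not affect $w_t$. Now $D_T=0$, $\min F_T=0$ and $L=10T^2$. The expected regret is at least $3T^2b\epsilon-TB\ge0.2Lb\epsilon$.

In either case, averaging over the random sequence gives a fixed one. ∎

We use the standard bound
$$\Pr\big(|e\cdot x|\ge\xi\|x\|\big)\le2\exp(-d'\xi^2/2), \tag{3}$$
valid for fixed $x\ne0$ and $e$ uniform on the unit sphere of a $d'$-dimensional subspace. For a unit vector $v$, define the *pull*
$$p_v(w)=\max(-v\cdot w,-B).$$
It is admissible and satisfies $p_v(w)\ge-(v\cdot w)_+$.

All sequences below are padded to length $T$ with zero losses. We may assume that the algorithm respects its budgets whatever answers it receives.

### Proof of Theorem 2

**Case 1: $Q\le T/12$.** Let $b=\lfloor T/2\rfloor$, and let $v$ be a uniformly random unit vector. The target consists of $b$ copies of $\|w\|/100$ followed by $b$ copies of $p_v$. The decoy is the same, except that the loss at an independent uniform index $I\le b$ is
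$$\max\big(\|w\|/100,\ b\,v\cdot w\big).$$

This loss is at least $b(v\cdot w)_+$, which gives property 1. For the target, the first $b$ leaders are zero. Afterwards $\ell'_{1:t}(w)\ge b\|w\|/100-bB$, so all leaders have norm at most $100B$. Also $\ell'_{1:T}(Bv)=-0.99bB$. This gives property 2.

For property 3, consider the run on the target. It is independent of $I$, and its first $b$ rounds are independent of $v$. The run on the decoy is identical unless one of two events occurs in the target run:

- A call in the first $b$ rounds has $x\ne0$ and $b|v\cdot x|\ge\|x\|/100$. By (3) and the choice of $d$, this has probability at most $0.05$.
- A later call has index $I$. Later calls with index at most $b$ are revisits, so this has probability at most $Q/b\le1/4$.

Only $b$ target losses take negative values, so Lemma 9 applies.

**Case 2: $T/12<Q\le T^{3/2}$.** We use chains of linear pieces in the style of Nemirovski and Yudin (1983), hidden by a random rotation as in Woodworth and Srebro (2016). Each chain becomes visible only when its own pull begins. Set
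$$m=\lceil(4Q)^{1/3}\rceil,\quad b=\Big\lfloor\frac T{3m}\Big\rfloor,\quad \eta=\frac1{100m},\quad K=\eta^{-2},\quad q_k=\frac{3-k/K}m .$$
Then $2\le m\le2\sqrt T$ and $b\ge\max(1,T/(6m))$. Choose a uniformly random orthonormal family $\{v_j,a_{jk}:1\le j\le m,\ 1\le k\le K\}$, and define
$$f(w)=\max\Big(\eta\|w\|,\ \max_{j,k}\,(a_{jk}+q_kv_j)\cdot w\Big).$$
This function is nonnegative and $2$-Lipschitz. We call its $(j,k)$th linear function *piece* $(j,k)$.

*The decoy.* Present $mb$ copies of $f$, followed by $m$ blocks. Block $j$ consists of $b$ copies of $p_{v_j}$ and then $b$ copies of $(v_j\cdot w)_+$.

If $v_j\cdot w\ge0$, averaging the pieces $(j,k)$ over $k$ gives $f(w)\ge\frac2m v_j\cdot w-\eta\|w\|$. Adding the inequality $f(w)\ge\eta\|w\|$ yields
$$mb\,f(w)\ge b\,(v_j\cdot w)_+ .$$
So the copies of $f$ offset any one unfinished block. Completed blocks have nonnegative sums, and property 1 follows.

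*The targets.* Target $j$ is obtained by deleting from $f$ the pieces $(j,k)$ with $k>m^2$, and replacing all losses after the pulls of block $j$ by zero.

Its first $mb$ leaders are zero. Afterwards $\ell'_{1:t}(w)\ge b\|w\|/100-bB$, so all its leaders have norm at most $100B$. Consider
$$u=B\Big(v_j-\frac3m\sum_{k\le m^2}a_{jk}\Big),\qquad\|u\|=\sqrt{10}\,B .$$
Every remaining piece is nonpositive at $u$, and the earlier blocks vanish there. Hence $\ell'_{1:T}(u)=(\sqrt{10}/100-1)bB\le-0.9bB$. Every target therefore has property 2.

*A reference run.* It remains to choose $j$ so that property 3 holds. Run the algorithm on the decoy with a modified oracle for $f$. At a call to $f$, let $\kappa_j$ be the number of calls to $f$ made since block $j$ began, including the current call. Put $\kappa_j=0$ if that block has not begun. The modified oracle answers using only $\eta\|w\|$ and the pieces $(j,k)$ with $k\le\kappa_j$.

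Say that $v_j$ is *exposed* when block $j$ begins, and that $a_{jk}$ is exposed when $\kappa_j$ reaches $k$. Each query point is determined by the random bits and the previously exposed vectors. Given these, every other vector of the family is uniform on the unit sphere of their orthogonal complement, which has dimension at least $d/2$.

Let $\xi=1/(2000mK)$. Call the run *good* if, at every call to $f$ at a point $x\ne0$, each vector $e$ of the family not exposed before that call satisfies $|e\cdot x|<\xi\|x\|$. Since $\xi^{-2}=O(T^3)$, inequality (3) and the choice of $d$ give
$$\Pr(\text{not good})\le2Pm(K+1)\exp(-d\xi^2/4)\le\frac1{20m}.$$

We claim that in a good run, at each nonzero query $x$, every omitted piece $(j,k)$ lies strictly below the returned value. There are three possibilities.

- If block $j$ has not begun, the piece is at most $(1+3/m)\xi\|x\|<\eta\|x\|$.
- If it has begun and $v_j\cdot x\le\|x\|/1000$, the piece is at most $\big(\xi+\frac3{1000m}\big)\|x\|<\eta\|x\|$.
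- Otherwise $1\le\kappa_j<k$, and neither $a_{j\kappa_j}$ nor $a_{jk}$ was exposed before the call. Piece $(j,\kappa_j)$ exceeds piece $(j,k)$ by more than $\frac{\|x\|}{1000mK}-2\xi\|x\|=0$.

This proves the claim. Restoring any subset of the omitted pieces thus changes neither the value nor the subdifferential at $x$. At $x=0$, the value and the least-norm subgradient are zero in all cases.

By induction on the calls, a good reference run coincides with the true run on the decoy. It also coincides with the run on target $j$ before block $j$, and during the pulls of block $j$ for as long as $\kappa_j\le m^2$.

Let $Q_j$ be the number of calls to $f$ during the pulls of block $j$ in the reference run. These calls are revisits, so some fixed $j$ has $\mathbb EQ_j\le Q/m\le m^2/4$. By Markov's inequality, $\Pr(Q_j>m^2)\le1/4$. For this target, the expectation in property 3 is at most
$$\frac{mb}{20m}+\frac b4=0.3b .$$
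Lemma 9 gives regret $cL(D_T+\epsilon)T/Q^{1/3}$. This suffices because $\sqrt T\le T/Q^{1/3}$ in the present case.

**Case 3: $Q>T^{3/2}$.** Fix a unit vector $v$, and let $\ell_t(w)=\sigma_t\,v\cdot w+(|v\cdot w|-\epsilon)_+$ with independent uniform signs $\sigma_t$. These losses are $2$-Lipschitz, $D_T\le\epsilon$, and $\min F_T=-\epsilon|\sigma_{1:T}|$. Every algorithm has nonnegative expected loss. Khintchine's inequality gives $\mathbb ER_T\ge\epsilon\sqrt{T/2}$, and some fixed choice of signs attains this. ∎

## Appendix B: Proof of Theorem 6

### Proof of Lemma 5

For a run at radius $r$, let $x^*$ minimize $F_t$ over the ball of that radius.

*Part 1.* Every loss takes values in $[-rL,rL]$ on the ball. The conditional mean of $\ell_{s_i}(x_i)$ is $F_t(x_i)/t\ge\phi_t(r)/t$. By the Azuma–Hoeffding inequality, except with probability $e^{-\lambda}$,
$$\sum_i\ell_{s_i}(x_i)\ge\frac nt\phi_t(r)-rL\sqrt{2n\lambda}.$$
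By (B1) and Hoeffding's inequality, except with probability $e^{-\lambda}$,
$$\sum_i\ell_{s_i}(x_i)\le\sum_i\ell_{s_i}(x^*)+3rL\sqrt n\le\frac nt\phi_t(r)+rL\sqrt{2n\lambda}+3rL\sqrt n .$$
Multiply both bounds by $t/n$.

*Part 2.* The permutation visits each loss once, so $\sum_i\big(\ell_{s_i}(x_i)+h_i\cdot(w-x_i)\big)$ is an affine minorant of $F_t$. Its minimum over the ball of radius $r_{j-1}$ is $\underline\phi$. Thus we always have
$$\underline\phi\le\phi_t(r_{j-1})\qquad\text{and}\qquad\overline\phi\ge\phi_t(r_j),$$
and success implies $\Delta_j(t)>0$.

*Part 3.* Taking expectations in (B1) and using convexity gives $\mathbb E\overline\phi\le\phi_t(r_j)+3r_jL\sqrt t$.

Now consider the permuted run, with $r=r_{j-1}$. By (B1),
$$\underline\phi\ge\sum_i\ell_{s_i}(x_i)-3rL\sqrt t .$$
Optimality of $x^*$ gives subgradients $h_s^*\in\partial\ell_s(x^*)$ whose mean $\bar h$ satisfies $\bar h\cdot(x-x^*)\ge0$ throughout the ball.

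Let $\bar h_i$ be the mean of $h_s^*$ over the $t-i+1$ indices unused before step $i$. This is the conditional mean of $h^*_{s_i}$. The variance formula for sampling without replacement gives $\mathbb E\|\bar h_i-\bar h\|\le L/\sqrt{t-i+1}$. Hence
$$\mathbb E\big[\ell_{s_i}(x_i)-\ell_{s_i}(x^*)\big]\ge\mathbb E\big[\bar h_i\cdot(x_i-x^*)\big]\ge-\frac{2rL}{\sqrt{t-i+1}} .$$
Summing over $i$ gives $\mathbb E\underline\phi\ge\phi_t(r_{j-1})-7r_{j-1}L\sqrt t$.

The nonnegative variable $\big(\overline\phi-\phi_t(r_j)\big)+\big(\phi_t(r_{j-1})-\underline\phi\big)$ therefore has mean at most $6.5\,r_jL\sqrt t$. The test fails only if this variable is at least $\Delta_j(t)$. Markov's inequality finishes the proof. ∎

### Proof of Theorem 6

*The radius.* By Lemma 5(2), a level $j\ge1$ opens only if $r_{j-1}<D_T$. Thus $\bar r\le\max(\epsilon,2D_T)$ always, and $O(\Gamma)$ levels open.

*The number of calls.* We always have $\hat\Delta\le1.5\,r_jLt$. So step 4 is reached only when $\theta<1.5LT$, and $\theta$ doubles $O(\Gamma)$ times. Each execution of step 4 opens a level or doubles $\theta$, so there are $O(\Gamma)$ executions.

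Every other audit ends a checkpoint. There are $O(T^{1-\gamma})$ checkpoints, because $[2^a,2^{a+1})$ contains at most $2^{a(1-\gamma)}+1$ of them. Consequently $\lambda=O(\log((T+\Gamma)/\delta))$ throughout. Each execution of step 2 costs $O(\lambda T^{2-2\gamma})$ calls, and each execution of step 4 costs $O(\lambda T)$. Since $2-2\gamma\le1$, the stated total follows.

*The regret.* Call an audit *accurate* if both of the following hold:

- $|\hat\Delta-\Delta_j(t)|\le8r_jLt^\gamma$.
- If step 4 is reached with $\Delta_j(t)\ge13r_jL\sqrt t$, then level $j$ opens.

By Lemma 5, conditionally on the past, the $i$th audit is inaccurate with probability at most $4e^{-\lambda}+2^{-\lambda}\le\delta/(2i^2)$. So all audits are accurate with probability at least $1-\delta$. Assume this event.

If $\theta\ge21L$ and step 4 is reached, then $\Delta_j(t)>13r_jLt^\gamma\ge13r_jL\sqrt t$, so the level opens and $\theta$ is unchanged. Since initially $\theta=L_0\le L$, we always have $\theta\le42L$.

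At the end of a checkpoint $t$, the first closed level therefore satisfies
$$\Delta_j(t)\le50\,r_jLt^\gamma .$$
The same holds for every closed level, because $\Delta_j(t)/r_j$ is nonincreasing in $j$. It also holds if $\theta$ has not been set, since then the origin minimizes every loss so far.

At most $t^\gamma$ rounds lie strictly between $t$ and the next checkpoint, and each changes $\Delta_j$ by at most $1.5\,r_jL$. With $s_j$ and $k$ as in Lemma 3, it follows that $\Delta_j(s_j)\le51.5\,r_jLT^\gamma$ for $j\ge1$. Also $\Delta_0(s_0)=\Delta_0(0)=0$ and $\sum_{j=1}^kr_j\le4\|u\|$. Lemma 3 gives
$$R_T(u)\le8(D_T+\epsilon)\alpha+5\|u\|(\beta+L)+206\,L\|u\|T^\gamma ,$$
which implies both regret bounds. ∎

## Appendix C: Proof of Theorem 8

Let $k=\lfloor d/2\rfloor$ and write $w=(x,z)\in\mathbb R^k\times\mathbb R^k$, ignoring a possible extra coordinate. Put $p=\lfloor T/(2k^2)\rfloor\ge T/(4k^2)$ and $n=kp$. We play $k$ stages of $2n$ rounds and pad with zero losses. Each stage forces regret in $x$, and then uses a new coordinate of $z$ to free $x$ for the next stage.

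*First half of stage $j$.* For each $i\le k$, present $p$ losses $\sigma x_i+(|x_i|-1)_+$, with independent uniform signs $\sigma$. Let $S\in\mathbb R^k$ hold the sums of the signs so far in this stage. The stage's cumulative loss $H(x)$ satisfies
$$H(x)\ge\max\big(S\cdot x,\,-\|S\|_1\big).$$
It equals $S\cdot x$ on the cube $[-1,1]^k$, and it is minimized at $x=-\operatorname{sign}(S)$.

*Second half of stage $j$.* Let $a(x)=\|S\|_1+S\cdot x$. Present $n$ copies of
$$\psi(w)=\max\big(-a(x)/n,\,-2z_j\big)+(\|x\|_\infty-1)_+ .$$
Since $\|S\|_1\le n$, this loss is $3$-Lipschitz in $\|\cdot\|_\infty$, and $\psi(w)\ge-2\min(|z_j|,1)$.

After a fraction $\nu$ of these rounds, the stage's cumulative loss is at least
$$H-\nu a=(1-\nu)H+\nu(H-a)\ge-\|S\|_1 .$$
The cumulative loss equals $-\|S\|_1$ at $x=-\operatorname{sign}(S)$, $z_j=0$. When $\nu=1$, it also takes this value at $z_j=1$ for *every* $x$ in the cube, because $a(x)\le2n$ there.

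*The leaders.* During stage $j$, take $x=-\operatorname{sign}(S)$, set $z_1=\dots=z_{j-1}=1$, and set the other coordinates to zero. This point minimizes the cumulative loss of every stage simultaneously, so it is a leader, and we show it to the algorithm. During the padding we keep the last leader. Each of the $k$ stages has $\mathbb E\|S\|_1\ge k\sqrt{p/2}$ at its end, so
$$\mathbb E\min F_T\le-k^2\sqrt{p/2}\le-k\sqrt{T/8}.$$

*The algorithm's loss.* In first-half rounds its expected loss is nonnegative. Suppose that in every second-half round of every stage $j$, its play satisfies $\mathbb E\min(|z_j|,1)\le1/(8T)$. Then its total expected loss is at least $-1/8$, and $\mathbb ER_T\ge cd\sqrt T$. In this case we use the norm $\|\cdot\|_\infty$.

Otherwise fix a second-half round, in a stage $j$, where that inequality fails. Replace its loss by $\Lambda|z_j|$ and all later losses by zero, and use the norm
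$$\|w\|=\max\big(\|w\|_\infty,\ \Lambda|z_j|\big).$$
All losses are $3$-Lipschitz in this norm. All leaders shown so far have $z_j=0$, and hence norm at most $1$. The most recent one remains a leader, and $\min F_T\le0$. Every loss is at least $-2$, so $\mathbb ER_T\ge\Lambda/(8T)-2T$. This exceeds $d\sqrt T$ for large $\Lambda$.

In both cases, averaging over the signs gives a fixed sequence. ∎
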